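\documentclass[aps,pra,11pt,tightenlines,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}_T^{\gamma,\mathcal{C},\pi}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\begin{document}

\title{A short proof of the regret lower bound\\ for quantum contextual bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the regret lower bound
$\Omega(\sqrt{kT}\min\{d,\sqrt{c}\})$ of Brahmachari, Lumbreras and Tomamichel
for quantum contextual bandits with $k$ actions, $c$ contexts and dimension $d$.
It covers their whole range $T\geq k\min\{c,d^2\}$, with constant $1/20$.
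The statistical step is one application of Jensen's inequality, and the hard
states are positive because they are written as sums of squares. The contexts
are Pauli observables for long horizons and multiples of Pauli observables for
short ones. The original statement allows such multiples, and we show separately
that it needs them: restricted to observables of operator norm at most one, it
fails at short horizons.
\end{abstract}

\maketitle

\section{Introduction}

A contextual bandit describes a learner who repeatedly sees some side
information, picks an action, and observes the reward of that action
alone~\cite{LS}. The cost of not knowing the best action in advance is called
the regret, and lower bounds on it tell us when an algorithm can no longer be
improved. Building on the multi-armed quantum bandit~\cite{LHT}, Brahmachari,
Lumbreras and Tomamichel~\cite{BLT} introduced the \emph{quantum contextual
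bandit} (QCB), in which the side information is an observable and the actions
are unknown quantum states. Their main theorem~\cite[Theorem~2]{BLT} states that,
with $k$ actions, $c$ contexts and dimension $d=2^n$, no strategy can guarantee
regret below the order $\sqrt{kT}\min\{d,\sqrt{c}\}$ over
$T\geq k\min\{c,d^2\}$ rounds.

The only earlier argument that we know for this theorem is the one
in~\cite{BLT}, which also appears in~\cite[Theorem~55]{Thesis}.
Following~\cite{ABL,CLRS}, it cuts the horizon into blocks, presents one Pauli
observable in each block, and applies to each block the $\sqrt{kT}$ lower bound
of Auer, Cesa-Bianchi, Freund and Schapire~\cite[Theorem~5.1]{ACFS}. The
statistical work is done by that theorem, whose proof uses the chain rule for
relative entropy and Pinsker's inequality; see~\cite{GMS} for a streamlined
version. The block argument also leaves two points open. Its contexts follow a
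fixed schedule, whereas the model draws them from one distribution. Its
environments have the form $(I+\Delta\sum_j\sigma_j)/d$, and at short horizons
these matrices need not be positive (see the Appendix). In lower bounds for
state testing, similar perturbations are kept positive by random matrix
estimates and a normalization step~\cite{LA}.

In this work we replace the blocks and the imported theorem by two short
computations. The first shows that in every single round the learner picks a
wrong action with probability at least $1/5$. The classical hard instance, and
the idea of comparing it with a game in which one context is made uninformative,
are those of Agarwal \emph{et al.}~\cite[Section~5]{ADKLS}, who extend~\cite{ACFS}.
We make the comparison with Jensen's inequality, as in the easy half of the
Donsker--Varadhan variational formula, and no information inequality is needed.
The second computation shows that every vector in the Euclidean unit ball of
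dimension $d^2/4$ is the vector of expectation values of fixed Pauli observables
in an explicit state. This turns the classical instance into a quantum one
without any estimate of eigenvalues.

The theorem of~\cite{BLT} puts no bound on the norm of the observables, and we
prove it as stated. Since regret scales with the observables, we also keep track
of their size. Our contexts are Pauli observables once
$T\geq k\min\{c,d^2/4\}^2$. Up to a constant factor, this includes every horizon
at which the matrices of~\cite{BLT} are all states. For shorter horizons we
multiply the contexts by an explicit factor. Some such factor is unavoidable,
and for fixed $k$ ours is optimal up to $O((\ln d)^{1/4})$.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:lower} contains
the entire proof. The remaining material concerns normalization and is not used
in the proof. Section~\ref{sec:alg} analyzes an algorithm that rules out
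contexts of bounded operator norm at short horizons. The Appendix examines the
matrices of~\cite{BLT}, and proves the bound on the whole range for contexts
whose vector of Pauli coefficients has length at most one.

\section{The model}\label{sec:model}

We write $[T]=\{1,\dots,T\}$, $\ind{\cdot}$ for an indicator, $\|\cdot\|_2$ for
the Euclidean norm and $\|\cdot\|$ for the operator norm. A \emph{state} is a
positive semidefinite $d\times d$ matrix of trace one, and an \emph{observable}
is a Hermitian $d\times d$ matrix. For $d=2^n$, the elements of
$\{I,X,Y,Z\}^{\otimes n}$ are the \emph{Pauli strings}. Two of them satisfy
$\Tr(\sigma\sigma')=d\,\ind{\sigma=\sigma'}$. Those other than the identity are
the \emph{Pauli observables}, and have eigenvalues $\pm1$.

\begin{definition}[Quantum contextual bandit~\cite{BLT}]
A QCB consists of a \emph{context set} $\mathcal{C}=\{O_1,\dots,O_c\}$ of
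observables, a probability distribution $P_{\mathcal{C}}$ on it, and an unknown
\emph{environment} $\gamma=(\rho_1,\dots,\rho_k)$ of states.
\end{definition}

Each round $t\in[T]$ has three steps.
\begin{enumerate}
\item A context $O_{c_t}$ is drawn from $P_{\mathcal{C}}$, independently of the
past, and shown to the learner.
\item The learner draws an action $A_t\in[k]$ from a distribution that depends
on this context and on the earlier contexts, actions and rewards.
\item The observable $O_{c_t}$ is measured on a fresh copy of $\rho_{A_t}$, and
the observed eigenvalue is the reward $R_t$.
\end{enumerate}
The distributions used in the second step form the \emph{strategy} $\pi$. By
Born's rule $R_t$ has conditional mean $\Tr(\rho_{A_t}O_{c_t})$, so the
\emph{cumulative expected regret} is
\begin{align}
\Reg=\sum_{t=1}^{T}\EX\Big[\max_{a\in[k]}\Tr(\rho_aO_{c_t})
-\Tr(\rho_{A_t}O_{c_t})\Big].
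\end{align}

\section{Lower bound}\label{sec:lower}

We begin with a classical guessing game. Take integers $m\geq1$, $k\geq2$ and
$T\geq km$, and put
\begin{align}\label{eq:delta}
\Delta=\frac12\sqrt{\frac{km}{T}}\leq\frac12 .
\end{align}
A hidden map $f:[m]\to[k]$ is drawn uniformly at random. In round $t$ the
learner sees an independent uniform context $c_t\in[m]$, picks $A_t\in[k]$, and
observes a sign $r_t\in\{-1,1\}$. Given $f$ and everything that has happened so
far, this sign has mean $\Delta\,\ind{A_t=f(c_t)}$.

\begin{lemma}\label{lem:guess}
For every strategy and every $t\in[T]$, we have $\Pr[A_t\neq f(c_t)]\geq1/5$.
\end{lemma}

\begin{proof}
Fix $j\in[m]$ and condition on $c_t=j$, which affects neither $f$ nor the
earlier rounds. Let $P$ be the joint law of $f$, the first $t-1$ rounds and
$A_t$. Let $Q$ be their law when the same strategy plays a modified game, in
which every sign observed in context $j$ is a fair coin. The modified game never
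consults $f(j)$. Hence, under $Q$, the value $f(j)$ is uniform and independent
of all that the learner sees and does.

The probability of an outcome has the same factors in both games, except for the
signs whose bias was removed. Thus $P=L\cdot Q$, where
\begin{align}
L=\prod_{s<t\,:\;c_s=j,\ A_s=f(j)}(1+\Delta r_s).
\end{align}
Under $Q$, each round $s<t$ enters this product with probability $1/(km)$, and
given that it does, $r_s$ is fair. Therefore
\begin{align}\label{eq:logL}
\EX_Q\ln L=\frac{t-1}{km}\cdot\frac12\ln(1-\Delta^2)\geq\frac12\ln\frac34 ,
\end{align}
because $(1-\Delta^2)^{T/(km)}\geq1-\Delta^2T/(km)=3/4$ by Bernoulli's
inequality. Let $W=2$ if $A_t\neq f(j)$ and $W=1$ otherwise. Then
$\EX_Q\ln W=(1-1/k)\ln2\geq\frac12\ln2$, and Jensen's inequality gives
\begin{equation*}
1+P[A_t\neq f(j)]=\EX_Q[WL]\geq\exp\big(\EX_Q\ln W+\EX_Q\ln L\big)
\geq\sqrt{3/2}>6/5 . \qedhere
\end{equation*}
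\end{proof}

It remains to realize this game with quantum states.

\begin{theorem}\label{thm:main}
Let $d=2^n$ with $n\geq1$, let $c\geq1$ and $k\geq2$, and let
$T\geq k\min\{c,d^2\}$. There are a context set $\mathcal{C}$ with
$|\mathcal{C}|=c$ and a distribution $P_{\mathcal{C}}$ such that, for every
strategy $\pi$, some environment $\gamma$ of $k$ states has
\begin{align}\label{eq:main}
\Reg\geq\frac1{20}\sqrt{kT}\,\min\{d,\sqrt{c}\}.
\end{align}
With $M=\min\{c,d^2/4\}$, the distribution $P_{\mathcal{C}}$ is supported on
Pauli observables multiplied by a common factor $\lambda\geq1$. This factor is
$1$ if $T\geq kM^2$, and at most $(kM^2/T)^{1/4}$ otherwise.
\end{theorem}

\begin{proof}
Put $m=\min\{M,\lceil\sqrt{T/k}\,\rceil\}$ and $\lambda=\sqrt{M/m}$, which has
the stated size. We have $km\leq kM\leq T$ and $m\leq2\sqrt{T/k}$. So the game
above is defined, and $m\Delta^2=km^2/(4T)\leq1$.

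Since $m\leq4^{n-1}$, we can choose distinct Pauli strings
$\sigma_1,\dots,\sigma_m$ that all have $Z$ as their first tensor factor. As
$\Tr Z=\Tr Z^3=0$, they satisfy
\begin{align}\label{eq:traces}
\Tr\sigma_j=0,\qquad \Tr(\sigma_i\sigma_j)=d\,\ind{i=j},\qquad
\Tr(\sigma_i\sigma_j\sigma_l)=0\qquad(i,j,l\in[m]).
\end{align}
For $\mathbf{x}\in\mathbb{R}^m$ with $\|\mathbf{x}\|_2\leq1$, define the
positive semidefinite matrix
\begin{align}\label{eq:state}
\rho(\mathbf{x})=\frac1{2d}\bigg[\Big(I+\sum_{j=1}^m x_j\sigma_j\Big)^2
+\big(1-\|\mathbf{x}\|_2^2\big)I\bigg].
\end{align}
By~\eqref{eq:traces}, the square has trace $d(1+\|\mathbf{x}\|_2^2)$, and its
product with $\sigma_j$ has trace $2dx_j$. Thus $\rho(\mathbf{x})$ is a state
and $\Tr(\rho(\mathbf{x})\sigma_j)=x_j$.

Let $P_{\mathcal{C}}$ be uniform on $\lambda\sigma_1,\dots,\lambda\sigma_m$, and
complete $\mathcal{C}$ with $c-m$ further observables of probability zero. To a
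map $f:[m]\to[k]$ we associate the environment $\rho_a=\rho(\mathbf{x}_a)$,
where $x_{a,j}=\Delta\,\ind{a=f(j)}$. This is allowed because
$\|\mathbf{x}_a\|_2^2\leq m\Delta^2\leq1$.\footnote{As in~\cite{BLT}, the actions
outside the image of $f$ share the state $I/d$. If distinct states are wanted,
give such an action $a$ the state $(I+\frac{a}{k}X\otimes I^{\otimes(n-1)})/d$.
This changes no reward distribution.} For uniform $f$, the signs
$r_t=R_t/\lambda$ are exactly those of the guessing game, and each round with
$A_t\neq f(c_t)$ costs $\lambda\Delta$. By Lemma~\ref{lem:guess}, the regret
averaged over $f$ is at least
\begin{align}
\frac{\lambda\Delta T}{5}=\frac1{10}\sqrt{kMT}
\geq\frac1{20}\sqrt{kT}\,\min\{d,\sqrt{c}\},
\end{align}
and some $f$ gives at least the average.
\end{proof}

The expected rewards in this construction are $0$ and
$\lambda\Delta=\frac12\sqrt{kM/T}\leq\frac12$, so they stay bounded at every
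horizon. If we omit the factor $\lambda$, the same instance uses only Pauli
observables and gives, for all $T\geq k\min\{c,d^2\}$,
\begin{align}\label{eq:pauli}
\Reg\geq\frac1{10}\sqrt{kmT}
\geq\frac1{20}\sqrt{kT}\,\min\big\{d,\sqrt{c},(T/k)^{1/4}\big\}.
\end{align}
The last term gives the rate $T^{3/4}$, familiar from high-dimensional classical
linear bandits~\cite{ABL}.

\section{Algorithm}\label{sec:alg}

We now show that the last term in~\eqref{eq:pauli} cannot be removed. The
strategy is an instance of the \textsf{SquareCB} reduction of Foster and
Rakhlin~\cite{FR}, who already observe that classes with a nuclear norm
constraint admit nearly dimension-free regret. It selects actions by the rule of
Abe and Long~\cite{AL}, in the normalized form of~\cite{FRnotes}. It estimates
the states by matrix exponential weights~\cite{TRW}, as in online learning of
quantum states~\cite{ACHKN}. We include the standard analysis for completeness.

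Fix $\eta,\beta>0$ and start with matrices $S_1=\dots=S_k=0$. In round $t$ the
learner proceeds as follows.
\begin{enumerate}
\item Compute $\hat\rho_a=e^{\eta S_a}/\Tr e^{\eta S_a}$ and
$\hat y_a=\Tr(\hat\rho_aO_{c_t})$ for each $a\in[k]$.
\item Play $A_t=a$ with probability $p_a=1/(\nu-\beta\hat y_a)$, where
$\nu>\beta\max_a\hat y_a$ is the unique number for which these sum to one.
\item Add $G_t=(R_t-\hat y_{A_t})O_{c_t}$ to $S_{A_t}$.
\end{enumerate}

\begin{proposition}\label{prop:upper}
Let $d\geq2$. For suitable $\eta$ and $\beta$, depending only on $k$, $d$ and
$T$, this strategy satisfies $\Reg\leq(kT)^{3/4}(8\ln d)^{1/4}$ on every QCB
whose contexts have operator norm at most one.
\end{proposition}

\begin{proof}
In round $t$, write $y_a=\Tr(\rho_aO_{c_t})$ and $u_{t,a}=y_a-\hat y_a$. The
potential
$\Phi=\sum_a\big(\ln\Tr e^{\eta S_a}-\eta\Tr(\rho_aS_a)\big)$
is nonnegative and starts at $k\ln d$. We use the Golden--Thompson inequality,
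$\Tr e^{A+B}\leq\Tr(e^Ae^B)$ for Hermitian $A$ and $B$, and Hoeffding's lemma,
$\ln\EX e^{\eta\xi}\leq\eta\EX\xi+2\eta^2$ for a random variable
$\xi\in[-2,2]$. Since $\|G_t\|\leq2$, the change of $\Phi$ in round $t$ is at
most
\begin{align}
\ln\Tr(\hat\rho_{A_t}e^{\eta G_t})-\eta\Tr(\rho_{A_t}G_t)
\leq-\eta\,(R_t-\hat y_{A_t})\,u_{t,A_t}+2\eta^2 .
\end{align}
Given the past, the context and the action, $R_t-\hat y_{A_t}$ has mean
$u_{t,A_t}$. Summing over $t$ and taking $\eta=\sqrt{k\ln d/(2T)}$, we get
\begin{align}
\EX\sum_{t=1}^Tu_{t,A_t}^2\leq\frac{k\ln d}{\eta}+2\eta T
=\sqrt{8kT\ln d}=:V .
\end{align}
Let $b$ be a best action in round $t$ and put $v_a=\ind{a=b}-p_a$, so that
$\sum_av_a^2/p_a=1/p_b-1$. Using $\beta\hat y_a=\nu-1/p_a$ and then
$v_au_{t,a}\leq v_a^2/(\beta p_a)+\beta p_au_{t,a}^2/4$, we find
\begin{align}
y_b-\sum_ap_ay_a=\frac{k-1/p_b}{\beta}+\sum_av_au_{t,a}
\leq\frac{k-1}{\beta}+\frac\beta4\sum_ap_au_{t,a}^2 .
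\end{align}
The regret is therefore at most $kT/\beta+\beta V/4$, which equals $\sqrt{kTV}$
for $\beta=2\sqrt{kT/V}$.
\end{proof}

For example, take $k=2$, $c=d^2$ and $T=2d^2$. The right-hand side
of~\eqref{eq:main} is $d^2/10$, while the strategy has regret
$O(d^{3/2}(\ln d)^{1/4})$ on contexts of norm at most one. So no choice of such
contexts, Pauli or otherwise, gives~\eqref{eq:main} on its whole range with a
universal constant.

More generally, if the contexts have norm at most $\lambda$, we can run the
strategy after dividing contexts and rewards by $\lambda$. Then~\eqref{eq:main}
can hold against every strategy only if
$\lambda\geq\frac1{20}\big(M^2/(8kT\ln d)\big)^{1/4}$. When $T<kM^2$, the factor
in Theorem~\ref{thm:main} exceeds this by at most $O(\sqrt{k}\,(\ln d)^{1/4})$.

\section{Outlook}

The lower bound for QCBs follows from a bound on the error probability in a
single round and from the formula~\eqref{eq:state}. That formula does not refer
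to bandits, and it may be useful in other lower bounds that need many Pauli
expectation values to be set independently. For contexts of norm at most one,
the estimate~\eqref{eq:pauli} and Proposition~\ref{prop:upper} place the onset
of the rate $\sqrt{kMT}$ at a horizon between the orders $M^2/(k\ln d)$ and
$kM^2$. We have not determined the exact dependence of this horizon on $k$ and
$\ln d$.

\section*{Appendix}

We first bound the horizons at which the construction of~\cite{BLT} is defined.
It uses $c'=\min\{c,d^2-1\}$ distinct Pauli observables and a bias
$\Delta\geq\epsilon\sqrt{kc'/T}$, with $\epsilon>0$ a fixed constant. Each
observable is assigned to a random action, so the matrix
$\rho_S=(I+\Delta\sum_{j\in S}\sigma_j)/d$ can occur for every
$S\subseteq[c']$.

Suppose that all these matrices are states, and let
$G=\sum_{j\in S}\sigma_j-\sum_{j\notin S}\sigma_j$. Then $\Delta G/d$ is a
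difference of two states, so $\Tr|G|\leq2d/\Delta$. Also $\Tr G^2=c'd$. When we
expand $\Tr G^4$ and average over $S$, only the terms whose indices pair up
survive, so some $S$ has $\Tr G^4\leq3(c')^2d$. H\"older's inequality
$(\Tr G^2)^3\leq(\Tr|G|)^2\Tr G^4$ now gives $c'\Delta^2\leq12$, and hence
\begin{align}
T\geq\frac{\epsilon^2}{12}\,k(c')^2\geq\frac{\epsilon^2}{12}\,kM^2 .
\end{align}
Throughout this range, \eqref{eq:pauli} already gives
$\Omega(\sqrt{kT}\min\{d,\sqrt{c}\})$ with unscaled Pauli observables.

The discussion of upper bounds in~\cite{BLT} normalizes a context by the
Euclidean length of its coefficient vector. For an expansion
$O=\sum_\sigma o_\sigma\sigma$ in Pauli strings, the condition
$\sum_\sigma o_\sigma^2\leq1$ means $\Tr O^2\leq d$. Unlike a bound on the
operator norm, this condition is compatible with the whole range of horizons.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}, the bound~\eqref{eq:main} holds
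with $1/40$ in place of $1/20$ for a context set in which every observable
satisfies $\Tr O^2\leq d$.
\end{proposition}

\begin{proof}
Let $D=\min\{d,\sqrt{c}\}$ and $m=\lceil D/2\rceil$. Then $m\leq d-1$,
$m\leq D\leq c$ and $km^2\leq T$, so the bias~\eqref{eq:delta} satisfies
$\Delta\leq1/(2\sqrt{m})$. Take orthonormal vectors $\ket0,\dots,\ket m$. For
$j\in[m]$, $a\in[k]$ and a map $f:[m]\to[k]$, set
\begin{gather*}
O_j=\sqrt{D/2}\,\big(\ket0\!\bra j+\ket j\!\bra0\big),\qquad
\ket{\psi_a}=\frac{\ket0}{\sqrt2}
+\sum_{j=1}^m\frac{e^{i\phi_{a,j}}}{\sqrt{2m}}\ket j,\\
\cos\phi_{a,j}=\frac{m+1}{2\sqrt m}\,\Delta\,\ind{a=f(j)}\leq\frac12 .
\end{gather*}
Then $\Tr O_j^2=D\leq d$. Let $P_{\mathcal{C}}$ be uniform on $O_1,\dots,O_m$,
complete $\mathcal{C}$ with normalized observables of probability zero, and let
$\rho_a=\ket{\psi_a}\!\bra{\psi_a}$.

With $q=(m+1)/(2m)\in[\frac12,1]$, measuring $O_j$ on $\rho_a$ gives
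$\pm\sqrt{D/2}$ with probability $\frac q2(1\pm\Delta\,\ind{a=f(j)})$, and gives
$0$ otherwise. This is the guessing game with each sign erased independently
with probability $1-q$. The proof of Lemma~\ref{lem:guess} still applies, with
the same erasures under $Q$. An erased sign contributes the factor $1$ to $L$,
so the nonpositive mean in~\eqref{eq:logL} is multiplied by $q$ and can only
increase. Each wrong action costs $q\Delta\sqrt{D/2}$, so the regret averaged
over $f$ is at least
\begin{equation*}
\frac{q\Delta T}{5}\sqrt{\frac D2}\geq\frac1{20}\sqrt{\frac{kTmD}{2}}
\geq\frac{D}{40}\sqrt{kT}. \qedhere
\end{equation*}
\end{proof}

\end{document}
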